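\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\bbs}{\mathbb{S}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\jp}{\langle p\rangle}
\newcommand{\rem}[1]{\medskip\noindent{\bf R#1}\ }

\title{Path following with global boundedness for generic underactuated
mechanical systems with collocated outputs and compact unactuated
configuration space}
\author{Claude}
\date{Autonomous unpublished manuscript}

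\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the speed along a closed path, which is never allowed
to reverse, suffices to keep the unactuated part of a mechanical system
bounded. We consider systems whose two actuated coordinates are the output,
whose other coordinates lie in a compact manifold of any dimension, and whose
damping, if any, is passive and linear in the velocity. It is shown that, for a
generic inertia matrix, \emph{every} smooth Jordan curve can be followed with a
smooth static state-feedback. The path is invariant, almost all solutions
converge to it and move forward, and \emph{all} solutions are bounded. No
minimum phase condition is imposed and the potential energy is arbitrary. The
assigned speed grows linearly with the unactuated momentum. We also introduce
a geometric index whose negativity allows a bounded speed. For lossless systems
with Anosov internal geodesic flows this threshold is sharp: if the index is
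positive, every speed law that is sublinear in a $C^1$ sense has an unbounded
solution. Explicit bounded laws are given for a double pendulum and a crane.
\end{abstract}

\section{Introduction}

The reason to prefer path following to trajectory tracking is that the timing
along the path is free, and can be spent on the internal dynamics
\cite{AHK05,AHK08}. Yi, Ortega, Manchester and Siguerdidjane \cite{YOMS} built
this freedom into a globally defined static feedback for underactuated
mechanical systems, using immersion and invariance (I\&I) \cite{AO}. Their
target oscillator contains a state-dependent function $w$ that sets the speed on
the path. Their main result \emph{assumes} that $w$ keeps the internal
coordinates bounded \cite[Proposition 4, condition {\bf T2}]{YOMS}. This
condition is verified there for two examples, each with one damped internal
degree of freedom. Whether such a $w$ exists in general was left open.

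The other designs known to us do not answer this question. In \cite{DNK,DNT}
the timing is used against unstable zero dynamics, but the derivatives of the
output may not enter these dynamics, and the path error is only made small.
Transverse feedback linearization \cite{CMNT,HNW} and dynamic virtual
constraints \cite{MMC} give local results. A recent vector-field design
\cite{YIN} is aimed at model uncertainty. Moving constraints are used in
\cite{BR} to stabilize equilibria, with no requirement of forward motion.

The difficulty is real. A constraint that moves periodically does work on the
free coordinates. If there are at least two of them and there is no friction,
their energy can grow without bound, however slowly the path is traversed. This
is Fermi acceleration, established for smooth systems by Mather and in
\cite{BT,GT}. The contributions of the paper are as follows. They concern
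systems with two collocated outputs, a compact unactuated configuration
manifold, and linear passive (possibly zero) damping.

\begin{itemize}
\item[{\bf C1}] For a generic inertia matrix, every potential energy and every
smooth Jordan curve, we construct a speed function and an I\&I feedback under
which all solutions are bounded and almost all of them converge to the path.
Thus {\bf T2} turns from a hypothesis into a conclusion, for any degree of
underactuation. It is enough that the inertia matrix satisfy a geometric
condition at \emph{one point} of the path.
\item[{\bf C2}] We define an index $\cali_0$ of the inertia matrix and the path.
If $\cali_0<0$, an arbitrarily small bounded speed is enough. If $\cali_0>0$,
the system is lossless and its internal geodesic flows are Anosov, then every
speed law that is sublinear in the momentum, in the $C^1$ sense of
Section~\ref{sec6}, fails.
\item[{\bf C3}] We show by examples that neither genericity nor collocation can
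be removed from {\bf C1}.
\end{itemize}

Section~\ref{sec2} states the problem. Section~\ref{sec3} describes the
internal dynamics at high energy, and Section~\ref{sec4} constructs the speed
law. The main result is in Section~\ref{sec5} and its limits are in
Section~\ref{sec6}. Examples and conclusions occupy Sections~\ref{sec7}
and~\ref{sec8}. The longest proof is deferred to the Appendix.

\medskip\noindent\textbf{Notations.}
We write $\bbs=\rea/2\pi\mathbb Z$, and $J$ for the rotation of $\rea^2$ by
$\pi/2$. Smooth means $C^\infty$. The derivative of a function $\varphi$ along a
vector field $X$ is $X\varphi$, and the flow of $X$ is $X^t$. We put
$\jp=(1+|p|^2)^{1/2}$. Geodesics have unit speed and are defined on all of
$\rea$. The letter $C$ denotes a positive constant that may change from line to
line.

\section{Problem Formulation and Classical Approach}\label{sec2}

\subsection{The path following problem}

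Let $F$ be a compact connected manifold without boundary, of dimension
$d\ge1$. For instance, $F$ is a torus for passive revolute joints. Consider
\begin{equation}\label{sys}
\frac{d}{dt}\frac{\partial\mathcal L}{\partial\dot q}
-\frac{\partial\mathcal L}{\partial q}=-R(q)\dot q+\col(u,0),
\qquad
\mathcal L=\tfrac12\dot q^\top M(q)\dot q-U(q),
\end{equation}
with $q=(y,\eta)\in\rea^2\times F$, state $x=(q,\dot q)$, input $u\in\rea^2$ and
output $y$. The inertia $M$ is a Riemannian metric, $R+R^\top\ge0$, and all data
are smooth. The system is \emph{lossless} if $R=0$.

The path $\calc$ is the image of a smooth embedding $\sigma:\bbs\to\rea^2$. By
the smooth Schoenflies theorem, a diffeomorphism of the plane takes
$\sigma(\theta)$ to $(\cos\theta,\sin\theta)$. This change of coordinates, with
the corresponding invertible change of $u$, preserves the form \eqref{sys}.
Except in Proposition~\ref{pro:gen} and Section~\ref{sec7}, we therefore take
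$\calc$ to be the unit circle and put $\theta=\arg y$. The states compatible
with the path form the set
$$
\calc_x:=\{x\mid y\in\calc,\ \dot y\text{ is tangent to }\calc\}.
$$

\noindent\textbf{Path following problem (PFP).} Find a smooth, globally defined
feedback $u=u(x)$ with the following properties.
\begin{itemize}
\item[\bf P1] \emph{Boundedness}: every solution exists and is bounded on
$[0,\infty)$.
\item[\bf P2] \emph{Convergence and invariance}: $\calc_x$ is invariant, and
attracts all initial states outside a set of measure zero.
\item[\bf P3] \emph{Forward motion}: there is a compact set of states, on which
$\dot\theta>0$, that every solution converging to $\calc_x$ eventually enters
and never leaves.
\end{itemize}
This is the problem of \cite{YOMS}, with the tangency and the exceptional null
set made explicit. Property {\bf P3} gives ultimate bounds on the state, and
positive ultimate bounds on the speed, that do not depend on the solution.

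\subsection{Conventional approach to the problem}

Completing the square, the kinetic energy takes the form
$$
\tfrac12|\dot\eta-\cala(q)\dot y|^2_{g_y}+\tfrac12\dot y^\top M_s(q)\dot y .
$$
Here $g_y$ is a metric on $F$, $\cala(q):\rea^2\to T_\eta F$ is linear, and
$M_s>0$ is a $2\times2$ Schur complement of $M$. Let
$p=g_y(\dot\eta-\cala\dot y)\in T_\eta^*F$ be the momentum conjugate to $\eta$.
We measure $|p|$ with $g_y$ and put $K=\frac12|p|^2$. In the coordinates
$(y,\dot y,\eta,p)$, the system \eqref{sys} is
\begin{equation}\label{nf}
\ddot y=M_s^{-1}u+f_y(x),\qquad
\dot\eta=\frac{\partial H_N}{\partial p},\qquad
\dot p=-\frac{\partial H_N}{\partial\eta}-(R\dot q)_\eta,
\end{equation}
where $f_y$ is smooth and
$$
H_N=K+p\cdot\cala\dot y-\tfrac12\dot y^\top M_s\dot y+U .
$$
The partial derivatives are taken at fixed $(y,\dot y)$.

The first equation of \eqref{nf} allows one to impose any motion on $y$. The
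conventional choice is $y=\sigma(\theta)$ with a prescribed profile
$\dot\theta=w_d(\theta)>0$. For $R=0$ this leaves a periodically forced
Hamiltonian system on $T^*F$, which is the setting of Fermi acceleration. We
impose instead
\begin{equation}\label{con}
y=\sigma(\theta),\qquad\dot\theta=w(\theta,\eta,p),
\end{equation}
where $w:\bbs\times T^*F\to(0,\infty)$ is smooth. We call $w$ a \emph{speed
law}. Equation \eqref{con}, together with the last two equations of \eqref{nf},
is its \emph{constrained dynamics}.

\section{The Internal Dynamics at High Energy}\label{sec3}

\subsection{Polar coordinates}

On the path,
$$
H_N=K+w\,p\cdot a_\theta-\tfrac12w^2m_\theta+U,\qquad
a_\theta:=\cala\sigma'(\theta),\quad
m_\theta:=\sigma'(\theta)^\top M_s\sigma'(\theta).
$$
The function $m_\theta:F\to\rea$ is the inertia felt along the path when the
unactuated joints are free. We write $g_\theta$ for $g_{\sigma(\theta)}$.

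Let $\cals$ be the compact manifold of triples $s=(\theta,\eta,[p])$, where
$[p]$ is the ray through $p\ne0$. Its fibre $\cals_\theta$ over $\theta$ is
identified with the unit tangent bundle of $(F,g_\theta)$ through
$v=g_\theta^{-1}p/|p|$. Denote by $\vec H$ the Hamiltonian vector field of a
function $H$ on $T^*F$. The fields
$$
|p|^{-1}\vec K,\qquad
\partial_\theta+\overrightarrow{p\cdot a_\theta},\qquad
-\tfrac12|p|\,\vec m_\theta
$$
commute with the scaling of $p$. They project to smooth fields $X$, $Y$, $Z$ on
$\cals$, with $X\theta=Z\theta=0$ and $Y\theta=1$. The flow $X^t$ is the geodesic
flow of $g_\theta$ on each $\cals_\theta$. The derivatives of $\log|p|$ along the
three fields are, respectively, $0$,
\begin{equation}\label{fb}
f(s):=-\tfrac12(\partial_\theta g_\theta+\pounds_{a_\theta}g_\theta)(v,v)
\qquad\text{and}\qquad b(s):=\tfrac12Xm_\theta ,
\end{equation}
where $\pounds$ is the Lie derivative. Hence, if $U=0$ and $R=0$, the
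constrained dynamics are
\begin{equation}\label{polar}
\dot s=|p|X+wY+\frac{w^2}{|p|}Z,\qquad
\frac{d}{dt}\log|p|=wf+\frac{w^2}{|p|}\,b .
\end{equation}

For general $U$ and $R$, and also off the path, we use the internal energy
$E:=K+U$. It Poisson commutes with the part $K+U$ of $H_N$. Moreover,
$\dot q=\col(0,g_y^{-1}p)+\col(\dot y,\cala\dot y)$, so that $R+R^\top\ge0$ bounds
the contribution of $R$ to $\dot E$ from above by $C|p||\dot y|$. Consequently,
for any input and for $y$ in a compact set,
\begin{equation}\label{energy}
\dot E\le C\big(\jp^2|\dot y|+\jp|\dot y|^2\big).
\end{equation}

\subsection{Two indices}

Let $\mathcal N_\theta$ be the set of $s\in\cals_\theta$ whose geodesic lies in a
level set of $m_\theta$. With the convention $\sup\emptyset=-\infty$, define
\begin{equation}\label{index}
\begin{gathered}
\Lambda_0(\theta):=\sup_{s\in\cals_\theta}\inf_{t\in\rea}f(X^ts),\qquad
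\Lambda_1(\theta):=\sup_{s\in\mathcal N_\theta}\inf_{t\in\rea}f(X^ts),\\
\cali_\nu:=\int_0^{2\pi}\Lambda_\nu(\theta)\,d\theta,\qquad\nu=0,1 .
\end{gathered}
\end{equation}
The infimum is upper semicontinuous in $s$, and
$\bigcup_\theta\mathcal N_\theta$ is compact. So both $\Lambda_\nu$ are upper
semicontinuous, and $-\infty\le\cali_1\le\cali_0<\infty$. The indices depend only
on $M$ and the oriented path. In particular, they do not depend on the
coordinates used in the $y$-plane.

\begin{assumption}\label{ass}
There is $\theta_0$ such that no geodesic of $(F,g_{\theta_0})$ lies in a level
set of $m_{\theta_0}$.
\end{assumption}

Under Assumption~\ref{ass}, compactness makes $\mathcal N_\theta$ empty on an arc
around $\theta_0$. Therefore $\cali_1=-\infty$. The assumption holds generically,
and for all paths at once.

\begin{proposition}\label{pro:gen}
Give the inertia matrices on $\rea^2\times F$ the topology of $C^\infty$
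convergence on compact sets. For each closed disc $D\subset\rea^2$, there is an
open and dense set of $M$ for which every smooth Jordan curve in $D$ satisfies
Assumption~\ref{ass}. There is a dense $G_\delta$ set of $M$ for which every
smooth Jordan curve in the plane satisfies it.
\end{proposition}

\begin{proof}
Consider the triples $(y,e,v)$, with $e\in\rea^2$ a unit vector and $v$ a unit
tangent vector of $(F,g_y)$. They form a manifold of dimension $2d+2$. Let
$\eta_v(t)$ be the geodesic of $g_y$ with initial velocity $v$. Put $n=2d+3$ and
$$
\Xi_M(y,e,v):=\Big(\frac{d^j}{dt^j}\Big|_{t=0}
e^\top M_s(y,\eta_v(t))\,e\Big)_{j=1,\dots,n}\in\rea^n .
$$
If $\Xi_M$ has no zero with $y\in D$, then every path in $D$ satisfies
Assumption~\ref{ass}. By compactness, this is an open condition on $M$.

Embed $F$ in a Euclidean space, and let $\calv$ be the space of restrictions to
$F$ of polynomials of degree at most $n$. For positive $\psi\in\calv$, replace
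$M$ by $M+\psi(\eta)|dy|^2$. This adds $\psi$ to $e^\top M_se$ and leaves $g_y$
unchanged. The resulting function $\Xi(y,e,v,\psi)$ is affine in $\psi$. Its
linear part is onto $\rea^n$, because $\eta_v$ is an immersed curve and $\calv$
realizes every $n$-jet. Thus $\Xi^{-1}(0)$ is empty or a manifold of dimension
$\dim\calv-1$, and its projection to $\calv$ has measure zero. So there are
arbitrarily small $\psi>0$ for which $\Xi$ has no zero at all. This proves
density, for all discs simultaneously. Intersecting over a sequence of discs
that exhausts the plane gives the last claim.
\end{proof}

\section{Definition of the Speed Law}\label{sec4}

\subsection{Dissipation inequalities}

We look for laws that equal $|p|^\nu\omega(s)$ for large $|p|$, with
$\nu\in\{0,1\}$. A smooth function $\omega:\cals\to(0,\infty)$ is
\emph{$1$-admissible} if
\begin{equation}\label{ad1}
\omega f+\omega^2b+(X+\omega Y+\omega^2Z)\varphi<0\quad\text{on }\cals
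\end{equation}
for some smooth $\varphi:\cals\to\rea$. It is \emph{$0$-admissible} if
\begin{equation}\label{ad0}
\omega(f+Y\psi)+X\varphi<0\quad\text{on }\cals
\end{equation}
for some smooth $\varphi$ and $\psi$, with $\psi$ a function of $\theta$ only.
When $R=0$ and $g_y$ does not depend on $y$, we allow in \eqref{ad0} any smooth
$\psi$ with $X\psi=0$. This extension is needed only for the crane.

We use a standard averaging identity. For smooth $G:\cals\to\rea$ and $T>0$,
integration by parts gives
\begin{equation}\label{avg}
G+X\varphi=\frac1T\int_0^TG\circ X^t\,dt
\qquad\text{for}\qquad
\varphi:=\int_0^T\Big(1-\frac tT\Big)G\circ X^t\,dt .
\end{equation}

\begin{proposition}\label{pro:law}
Let $\nu\in\{0,1\}$. If $\cali_\nu<0$, there is a $\nu$-admissible function that
depends only on $M$ and $\sigma$.
\end{proposition}

\begin{proof}
1) \emph{Two weights.} The function $\Lambda_\nu$ is a decreasing limit of
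continuous functions. By monotone convergence and smoothing, there is a smooth
$\lambda(\theta)>\Lambda_\nu(\theta)$ with mean $\bar\lambda<0$. Choose
$\psi:\bbs\to\rea$ with $\psi'=\bar\lambda-\lambda$. Let $\zeta(t)=e^{1/t}$ for
$t<0$ and $\zeta(t)=0$ for $t\ge0$, and put
$$
Q:=(f-\lambda)\,\zeta(f-\lambda)+\nu\,b\,\zeta(b)\le0 .
$$

Every forward orbit of $X$ meets $\{Q<0\}$. Indeed, suppose that one stays in
$\{Q=0\}$. Its limit set is a nonempty invariant subset of some $\cals_\theta$,
on which $f\ge\lambda(\theta)$. For $\nu=0$ this contradicts
$\lambda>\Lambda_0$. For $\nu=1$ we also have $b\ge0$ on the orbit. Then
$m_\theta$ is monotone on it, by \eqref{fb}, and constant on the limit set. So
the limit set lies in $\mathcal N_\theta$, which contradicts
$\lambda>\Lambda_1$.

By compactness, there is $T$ with $\int_0^TQ\circ X^t\,dt<0$ on all of $\cals$.
For $\mu>0$, put
$$
\omega_0:=1+\mu\zeta(f-\lambda),\qquad\omega_1:=1+\mu\zeta(b).
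$$
The function $G:=\omega_0(f-\lambda)+\nu\omega_1b$ equals
$f-\lambda+\nu b+\mu Q$. Its average \eqref{avg} is negative everywhere if $\mu$
is large. Since $f+Y\psi<f-\lambda$, we obtain a smooth $\varphi_0$ with
\begin{equation}\label{relaxed}
G_0:=\omega_0(f+Y\psi)+\nu\omega_1b+X\varphi_0<0 .
\end{equation}
For $\nu=0$ this completes the proof.

\smallskip
2) \emph{One speed realizes both weights.} Let $\nu=1$. For small
$\varepsilon>0$, define
\begin{equation}\label{Omega}
\Omega(s,t):=A(s)+B(s)\cos t,\qquad
A:=\frac{\omega_1}{\omega_0},\qquad
B:=\sqrt{A^2-\varepsilon^2\omega_0^2}.
\end{equation}
Then $\Omega$ is smooth and positive. Over one period in $t$, the mean of
$\Omega$ is $\omega_1/\omega_0$, and the mean of $1/\Omega$ is
$(A^2-B^2)^{-1/2}=1/(\varepsilon\omega_0)$. Put
$\varphi_1:=\psi+\varepsilon\varphi_0$ and
$$
\Delta(s,t):=f+\Omega b+\big(\Omega^{-1}X+Y+\Omega Z\big)\varphi_1 .
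$$
As $X\psi=Z\psi=0$, the mean of $\Delta$ in $t$ is
$$
\bar\Delta=\frac{G_0}{\omega_0}
+\varepsilon\Big(Y\varphi_0+\frac{\omega_1}{\omega_0}Z\varphi_0\Big).
$$
Fix $\varepsilon$ so small that $\bar\Delta<0$ on $\cals$. The function
$\Pi(s,t):=\int_0^t(\Delta(s,t')-\bar\Delta(s))\,dt'$ is smooth and
$2\pi$-periodic in $t$. For a positive integer $N$, set
$$
\omega(s):=\Omega(s,N\theta),\qquad
\varphi(s):=\varphi_1(s)-\frac1N\Pi(s,N\theta).
$$
The field $\omega^{-1}X+Y+\omega Z$ is bounded uniformly in $N$, and the
derivative of $\theta$ along it is $1$. Therefore
$$
f+\omega b+(\omega^{-1}X+Y+\omega Z)\varphi
=\Delta-(\Delta-\bar\Delta)+O(1/N)=\bar\Delta+O(1/N).
$$
This is negative for large $N$. Multiplying by $\omega$ gives \eqref{ad1}.
\end{proof}

\subsection{Stability properties near the path}

The dissipation inequalities survive the potential, the damping and small
tracking errors.

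\begin{proposition}\label{pro:lyap}
Let $\omega$ be $\nu$-admissible, and put $\rho:=|y|$ and
$e:=\dot y-|p|^\nu\omega(s)Jy$. There are $c,C,P_0>0$ and a smooth function
$W(y,\eta,p)$ on $\{\frac12\le\rho\le2,\ |p|\ge P_0\}$, with $W-\log|p|$
bounded, such that
\begin{equation}\label{Wdot}
\dot W\le|p|^\nu\Big(-c+C|\rho-1|+\frac C{|p|}\Big)+C|e|
\end{equation}
along any solution of \eqref{sys}, whenever it is in this region and
$|e|\le|p|^\nu$.
\end{proposition}

\begin{proof}
Write $w=|p|^\nu\omega$, so that $w+|e|\le C|p|$. Let $X_\rho$, $Y_\rho$,
$Z_\rho$, $f_\rho$, $b_\rho$ be the objects of Section~\ref{sec3} for the circle
of radius $\rho$. They are defined on the same manifold $\cals$, and differ from
those for $\rho=1$ by $O(|\rho-1|)$. For large $|p|$, put
$L:=\frac12\log(2E)=\log|p|+O(|p|^{-2})$. Substituting $\dot y=wJy+e$ in
\eqref{nf}, and treating $R$ as in \eqref{energy}, we get
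\begin{align}
\dot s&=|p|X_\rho+wY_\rho+\frac{w^2}{|p|}Z_\rho+O(1+|e|),\label{sdot}\\
\dot L&\le wf_\rho+\frac{w^2}{|p|}b_\rho+C\Big(|e|+\frac w{|p|}\Big).\label{Ldot}
\end{align}
The term $O(1)$ in \eqref{sdot} comes from $R$. It is $O(1/|p|)$ if $R=0$.

For $\nu=1$, take $W=L+\varphi(s)$. By \eqref{sdot} and \eqref{Ldot}, $\dot W$ is
at most $|p|$ times the left side of \eqref{ad1}, plus
$C(|p||\rho-1|+1+|e|)$. Compactness of $\cals$ gives \eqref{Wdot}.

For $\nu=0$, take $W=L+\psi(s)+\varphi(s)/|p|$. Now $\dot y$ is bounded, so
$\frac d{dt}|p|=O(|p|)$ and
$$
\frac d{dt}\frac{\varphi}{|p|}=X\varphi+O\big(|\rho-1|+|p|^{-1}\big).
$$
Also $\dot\psi=\omega Y\psi+O(|\rho-1|+|p|^{-1}+|e|)$. When $\psi=\psi(\theta)$,
this follows from $\dot\theta=w+O(|e|)$. In the other allowed case it follows
from \eqref{sdot}, since then $X_\rho=X$ and $R=0$. Adding \eqref{Ldot} and using
\eqref{ad0} gives \eqref{Wdot}.
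\end{proof}

\subsection{Remarks}

\rem{1} The weights in \eqref{relaxed} correspond to two mechanisms. The weight
$\omega_0$ advances the output at the moments when advancing costs the least
internal energy. This is why \eqref{index} contains infima along geodesics
rather than averages. The weight $\omega_1$ uses the centrifugal force
$\frac12w^2dm_\theta$ as a brake whenever $m_\theta$ decreases. The stop-and-go
motion \eqref{Omega} produces much braking for little progress.

\rem{2} Exploiting a term quadratic in the velocity of a constraint is the
principle of vibrational control \cite{BUL,BR}. Here $\theta$ itself is the fast
clock, which keeps the feedback static and the motion forward. The requirement
that every geodesic meet a braking region, and its use through \eqref{avg},
parallel the geometric control condition for damped waves \cite{RT}.

\section{Main Result}\label{sec5}

\subsection{Construction of the I\&I controller}

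We follow the architecture of \cite{YOMS}. Let $\chi:[0,\infty)\to[0,1]$ be
smooth, equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Given
$\nu$ and a speed law $w$, the target dynamics are $\dot y=\alpha$, with
\begin{equation}\label{target}
\alpha:=\chi(\rho)\,w(\theta,\eta,p)\,Jy+\gamma\,(1-\rho^2)\,y,\qquad
\gamma:=1+\chi(\rho)\big(\jp^\nu-1\big).
\end{equation}
The gain $\gamma$ shortens the approach to the path when the internal momentum
is large. This is what excludes finite escape times during the transient.

The off-the-manifold coordinate is $z:=\dot y-\alpha$. Since $\alpha$ depends
only on $(y,\eta,p)$, its derivative $\dot\alpha$ along \eqref{nf} is a smooth
function of $x$ that does not involve $u$. For $k>0$, the feedback
\begin{equation}\label{u}
u=M_s\big(\dot\alpha-f_y-kz+\beta Jz\big),\qquad
\beta:=\chi(\rho)\,\frac{Jy\cdot\dot y}{\rho^2},
\end{equation}
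is smooth and globally defined. It gives $\dot z=-kz+\beta Jz$, hence
$|z(t)|=e^{-kt}|z(0)|$.

\begin{proposition}\label{pro:loop}
Let $w$ be a speed law that equals $|p|^\nu\omega(s)$ for large $|p|$, with
$\omega$ $\nu$-admissible. Then \eqref{u} ensures {\bf P1}--{\bf P3}. Moreover,
the set defined by \eqref{con} is invariant.
\end{proposition}

\begin{proof}
1) \emph{Invariance.} We have
\begin{equation}\label{rho}
\frac d{dt}\rho^2=2\gamma\rho^2(1-\rho^2)+2z\cdot y .
\end{equation}
For $\rho\ge\frac12$ we have $\beta=\dot\theta$ and
$\dot y=\dot\theta Jy+(\dot\rho/\rho)y$, whence
$\frac d{dt}(z\cdot y)=(-k+\dot\rho/\rho)\,z\cdot y$. Thus
$\calc_x=\{\rho=1,\ z\cdot y=0\}$ is invariant. So is its subset
$\{\rho=1,\ z=0\}$, which is \eqref{con}.

\smallskip
2) \emph{The transient.} Consider a solution on its maximal interval
$[0,t_*)$. In this step the constants may depend on the solution. Since
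$\dot\rho\le|z|$ for $\rho\ge1$, the output is bounded. As $\gamma\ge1$ and
$\gamma\ge\chi\jp^\nu$, it follows that $|\dot y|\le C\gamma\le C\jp$. Choose
$E_0$ such that $E+E_0$ is comparable to $\jp^2$. By \eqref{energy},
\begin{equation}\label{length}
\frac d{dt}\log(E+E_0)\le C|\dot y|\le C\gamma .
\end{equation}
Introduce the time $\tau=\int_0^t\gamma\,dt'\ge t$. If $\tau$ were bounded, then
$t_*$ would be finite and, by \eqref{length}, the state would be bounded. This
is impossible. Hence $\tau\to\infty$ as $t\to t_*$.

By \eqref{rho}, the function $V=(1-\rho^2)^2$ satisfies
$$
\frac{dV}{d\tau}=-4\rho^2V+O(|z|/\gamma),\qquad
\int\frac{|z|}{\gamma}\,d\tau=\int|z|\,dt<\infty .
$$
So $V$ converges, and $\int\rho^2V\,d\tau<\infty$. By continuity $\rho$ converges
too, and its limit is $0$ or $1$.

\smallskip
3) \emph{The case $\rho\to0$.} Eventually $\chi=0$ and $\gamma=1$. Hence
$t_*=\infty$, and $(y,z)$ eventually solves the autonomous system
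$$
\dot y=(1-\rho^2)y+z,\qquad\dot z=-kz .
$$
Its origin is a hyperbolic saddle with a two-dimensional stable manifold. The
solution lies on this manifold, so $\dot y$ decays exponentially. By
\eqref{length}, $p$ is bounded. The states whose $(y,z)$ belongs to the local
stable manifold form a submanifold of codimension two. Each solution in the
present case lies in it at some integer time. Their initial states therefore
form a null set.

\smallskip
4) \emph{The case $\rho\to1$.} For $\rho$ near $1$ and large $|p|$, we have
$|e|\le C|\rho-1||p|^\nu+|z|$. By \eqref{Wdot}, there are $\delta,P_1>0$,
independent of the solution, such that
\begin{equation}\label{decay}
\dot W\le-\tfrac c2|p|^\nu
\quad\text{whenever}\quad
|\rho-1|\le\delta,\quad|z|\le\delta|p|^\nu,\quad|p|\ge P_1 .
\end{equation}
The first condition eventually holds. If $\nu=0$, then $t=\tau\to\infty$ and the
second one eventually holds as well. If $\nu=1$, the second one holds whenever
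$|p|\ge|z(0)|/\delta$. In both cases $W$ eventually decreases whenever $|p|$
exceeds a fixed level. As $W-\log|p|$ is bounded, so is $p$. Hence the whole
state is bounded, $t_*=\infty$ and $z\to0$. This proves {\bf P1} and {\bf P2}.

Since $z\to0$, after some time \eqref{decay} applies whenever $|p|\ge P_1$. The
solution then reaches $\{|p|\le P_1\}$, and afterwards satisfies $|p|\le P_2$,
where $P_2$ depends only on $P_1$ and the bound on $W-\log|p|$. So it eventually
stays in the compact set
$\{|\rho-1|\le\delta',\ |z|\le\delta',\ |p|\le P_2\}$, for any $\delta'>0$. On
this set $\dot\theta=w+O(\delta')$, which is positive for small $\delta'$. This
proves {\bf P3}.
\end{proof}

\subsection{Solution of the path following problem}

\begin{proposition}[Main result]\label{pro:main}
Consider the system \eqref{sys} and a smooth Jordan curve. Fix a smooth profile
$w_d:\bbs\to(0,\infty)$ and a level $P>0$.
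\begin{itemize}
\item[\bf (i)] Suppose that Assumption~\ref{ass} holds or, more generally, that
$\cali_1<0$. Then the PFP is solved by \eqref{u}, with a speed law satisfying
$w\le C\jp$.
\item[\bf (ii)] Suppose that $\cali_0<0$. Then the PFP is solved by \eqref{u},
with a speed law satisfying $w\le\max w_d$.
\end{itemize}
In both cases $w=w_d(\theta)$ for $|p|\le P$, and $w$ does not depend on $U$ or
$R$. In particular, for a dense $G_\delta$ set of inertia matrices, the PFP is
solvable for every $U$, every $R$ with $R+R^\top\ge0$, and every smooth Jordan
curve.
\end{proposition}

\begin{proof}
Take $\omega$ from Proposition~\ref{pro:law}, with $\nu=1$ in case (i) and
$\nu=0$ in case (ii). Inequality \eqref{ad0} is preserved when $\omega$ and
$\varphi$ are multiplied by the same positive constant. So in case (ii) we may
assume $\omega\le\max w_d$. With $\chi_P:=\chi(|p|/(4P))$, put
$$
w=(1-\chi_P)\,w_d(\theta)+\chi_P\,|p|^\nu\omega(s),
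$$
and apply Proposition~\ref{pro:loop}. The last claim follows from
Proposition~\ref{pro:gen}.
\end{proof}

\subsection{Remarks}

\rem{3} Part (i) also handles zero dynamics whose solutions diverge
exponentially. Suppose that the condition $R+R^\top\ge0$ is dropped. Then
\eqref{Ldot} and \eqref{length} gain a bounded term, which is absorbed when
$\nu=1$. Passivity is needed only to bound $p$ in step 3). Thus {\bf P2} and
{\bf P3} still hold, and {\bf P1} holds outside the null set of {\bf P2}.

\rem{4} For $d=1$, let $\ell(\theta)$ be the length of $(F,g_\theta)$. The mean of
$f$ over $F$ is $-\ell'/\ell$, and $\Lambda_0=\min_Ff$. Hence $\cali_0<0$ unless
$f$ depends on $\theta$ only. With one unactuated degree of freedom, a bounded
speed therefore suffices outside this special case. We show next that this is
false for $d=2$.

\section{Fundamental Limitations}\label{sec6}

\subsection{The threshold for sublinear speed laws}

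Put $r=\log|p|$. We call a speed law \emph{sublinear} if $w/|p|$, as a function
of $(s,r)\in\cals\times\rea$, tends to zero together with its first derivatives
as $r\to\infty$, uniformly in $s$. This class contains every prescribed profile
$w_d(\theta)$ and every law that depends only on the configuration. It also
contains every law equal to $|p|^\kappa\omega(s)$ for large $|p|$, with
$\kappa<1$, and hence the laws of Proposition~\ref{pro:main}(ii).

\begin{proposition}\label{pro:neg}
Let $R=0$ and $d\ge2$. Assume that the geodesic flow of $(F,g_\theta)$ is Anosov
for every $\theta$, as is the case for negative sectional curvature. If
$\cali_0>0$, then the constrained dynamics of every sublinear speed law have a
solution that makes infinitely many laps, and whose internal energy is positive
and is multiplied by at least $e^{\cali_0}$ on each lap.

Consequently, for such systems with $\cali_0\ne0$, there is a sublinear speed
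law with all constrained solutions bounded if and only if $\cali_0<0$.
\end{proposition}

The first claim is proved in the Appendix. The second follows from the first
and Proposition~\ref{pro:main}(ii). Anosov geodesic flows do occur in mechanical
linkages \cite{HM}.

The case $\cali_0>0$ occurs robustly. Let $(F,g)$ be a hyperbolic surface of
genus two, with two disjoint closed geodesics. Let $\phi:F\to\rea$ be smooth,
equal to $1$ near one of them and to $-1$ near the other. Take
$$
M=|dy|^2+e^{-2\varepsilon y_2\phi(\eta)}g
$$
and the unit circle as path. For small $\varepsilon>0$, every $g_\theta$ has
negative curvature. Both curves remain geodesics, and
$f=\varepsilon\phi\cos\theta$. Hence $\Lambda_0\ge\varepsilon|\cos\theta|$ and
$\cali_0\ge4\varepsilon$. Negative curvature and the two hyperbolic closed
geodesics persist under small changes of $M$, and so does the inequality
$\cali_0>0$. By Proposition~\ref{pro:gen}, there is therefore \emph{a nonempty
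open set of inertia matrices for which the lossless PFP is solved by a speed law
of linear growth, and by no sublinear one}.

\subsection{Systems that admit no speed law}

Genericity cannot be removed from Proposition~\ref{pro:main}. Choose
$\kappa>0$ such that $\operatorname{diag}(e^{-2\pi\kappa},e^{2\pi\kappa})$
preserves a lattice of $\rea^2$; for instance, $e^{2\pi\kappa}=(3+\sqrt5)/2$. Let
$F$ be the compact quotient of $\rea^3$ by this lattice, acting on
$(\eta_1,\eta_2)$, and by the map
$\eta\mapsto(e^{-2\pi\kappa}\eta_1,e^{2\pi\kappa}\eta_2,\eta_3+2\pi)$. Take
$U=0$, $R=0$ and
$$
\begin{aligned}
\dot q^\top M\dot q&=|\dot y|^2+e^{2\phi}\dot\eta_1^2+e^{-2\phi}\dot\eta_2^2
+(\dot\eta_3-Jy\cdot\dot y)^2,\\
\phi&=\kappa(\eta_3-y_1\sin\eta_3+y_2\cos\eta_3).
\end{aligned}
$$
This metric descends to $\rea^2\times F$. On the unit circle,
$\phi=\kappa(\eta_3-\sin(\eta_3-\theta))$, so $\partial\phi/\partial\eta_3$
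vanishes at $\eta_3=\theta$. The momenta $p_1,p_2$ are conserved on the cover
$\rea^3$. Thus, for \emph{any} timing $\theta(t)$, there is a solution with
$\eta_3=\theta$, $p_1=p_3=0$ and $p_2=1$. Its initial values of $(\eta,p)$ do not
depend on the timing, and its internal energy is $\frac12e^{2\kappa\theta}$. No
controller that keeps $\calc_x$ invariant can satisfy {\bf P3}.

Collocation cannot be removed either. On $\rea^2\times\bbs$, consider
$\ddot y=u$, $\ddot\eta=y\cdot u$. The output $y$ has relative degree $(2,2)$. On
the unit circle $\ddot\eta=-\dot\theta^2$, so $\dot\eta$ is unbounded whenever
$\liminf\dot\theta>0$.

\section{Examples}\label{sec7}

\subsection{Mechanisms carried by a trolley}

Consider a lossless mechanism attached to a trolley that translates in a plane.
We now let $y$ be the physical position of the trolley, and parameterize the
path with $|\sigma'|$ constant. The kinetic energy is
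$$
\tfrac12m_0|\dot y|^2+\dot y\cdot\tfrac d{dt}\mathbf c(\eta)
+\tfrac12|\dot\eta|_g^2 ,
$$
where $\mathbf c:F\to\rea^2$ is the first moment of mass about the trolley,
projected on the plane. Put $h:=\mathbf c(\eta)\cdot\sigma'(\theta)$. Then
$a_\theta=-\operatorname{grad}h$, and \eqref{fb} gives $f=X^2h$, the second
derivative of $h$ along geodesics. Consider the speed law
\begin{equation}\label{simple}
w=w_d(\theta)+\varepsilon\,\mathbf c(\eta)\cdot\sigma'(\theta),
\end{equation}
for any $\varepsilon>0$ such that $w>0$. It speeds up when the centre of mass is
ahead of the trolley. As $Xw=\varepsilon Xh$, we have
\begin{equation}\label{wf}
wf=X(wXh)-\varepsilon(Xh)^2 .
\end{equation}

\begin{proposition}\label{pro:ex}
For every smooth Jordan curve and every potential, the feedback \eqref{u}, with
$\nu=0$ and the law \eqref{simple}, solves the PFP for the following lossless
systems.
\begin{itemize}
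\item[\bf (a)] A double pendulum moving in the plane of the path, with point
masses $m_1,m_2$ on massless rods of lengths $l_1,l_2$, provided that
$(m_1+m_2)l_1\ne m_2l_2$.
\item[\bf (b)] A crane, modelled as a spherical pendulum on a trolley that moves
horizontally.
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition~\ref{pro:loop}, it suffices to show that $w$ is $0$-admissible.

(a) A geodesic is a nontrivial motion with the pivot fixed and no potential,
and it is analytic in time. Let $\mathbf r_1,\mathbf r_2$ be the positions of the
masses relative to the pivot. Suppose that $h$ is constant on a time interval,
hence for all time. The force at the pivot acts along the first rod, so
$\ddot{\mathbf c}=\mu(t)\mathbf r_1$ with $\mu$ analytic. Therefore
$\mathbf r_1\cdot\sigma'\equiv0$ or $\mu\equiv0$.

In the first case $\mathbf r_1$ is constant. In the second case $\mathbf c$ is
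affine in time and bounded, hence constant. Then $\mathbf r_1$ lies on two fixed
circles, of the distinct radii $l_1$ and $m_2l_2/(m_1+m_2)$, and is again
constant. But then the second mass rotates uniformly about $\mathbf r_1$, and $h$
is not constant. This contradiction shows that
$\int_0^1(Xh)^2\circ X^t\,dt>0$ on $\cals$. Now \eqref{wf} and \eqref{avg} give
\eqref{ad0} with $\psi=0$.

(b) Here $F$ is a round sphere, and geodesics are great circles with a common
period. Let $\mathbf n(s)$ be the unit normal of the oriented great circle, so
that $X\mathbf n=0$. Regard $\mathbf e=\sigma'/|\sigma'|$ as a vector of $\rea^3$.
By \eqref{wf}, the mean of $wf$ over a great circle is
$-c_1(1-(\mathbf n\cdot\mathbf e)^2)$, with $c_1>0$. It vanishes only when
$\mathbf n=\pm\mathbf e$.

Let $c_2>0$ be the mean of $|\mathbf e'|^2$ over $\bbs$, and put
$$
\psi_1=(\mathbf n\cdot\mathbf e)(\mathbf n\cdot\mathbf e')
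+\int_0^\theta\big(|\mathbf e'|^2-c_2\big)\,d\theta' .
$$
Then $X\psi_1=0$. At $\mathbf n=\pm\mathbf e$ we have
$\partial_\theta\psi_1=\mathbf e\cdot\mathbf e''+|\mathbf e'|^2-c_2=-c_2$. Since
$p\cdot a_\theta=-\{h,K\}$ and $\{\psi_1,K\}=0$, the Jacobi identity gives
$$
Y\psi_1=\partial_\theta\psi_1-\{\{\psi_1,h\},K\}.
$$
The last term has zero mean on great circles. On the circles with
$\mathbf n=\pm\mathbf e$ we have $h=0$, so the mean of $wY\psi_1$ there is
$-c_2w_d<0$. By compactness, $w(f+\delta Y\psi_1)$ has negative mean on every
great circle if $\delta>0$ is small. Identity \eqref{avg} gives \eqref{ad0} with
$\psi=\delta\psi_1$. This $\psi$ is allowed, because $R=0$ and $g$ does not
depend on $y$.
\end{proof}

\subsection{Remarks}

\rem{5} In both examples, an arbitrarily small modulation of the desired speed
profile bounds all solutions. This includes those in which the load keeps
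turning over its pivot.

\section{Concluding Remarks}\label{sec8}

For systems with collocated outputs, a compact unactuated configuration manifold
and linear passive damping, the boundedness hypothesis of \cite{YOMS} can be
met for generic inertia, on every Jordan curve. For lossless systems with Anosov
internal geodesic flows and $\cali_0\neq0$, the sign of $\cali_0$ decides whether
a sublinear speed law is enough. The following questions are not settled here.
\begin{itemize}
\item The case $\cali_0=0$ is undecided in general. So is the necessity of the
condition on $\cali_0$ without the Anosov property.
\item Proposition~\ref{pro:neg} does not cover bounded speed laws whose
derivatives grow too fast for them to be sublinear in our sense.
\item We prove ultimate boundedness of the internal motion. We do not prove its
convergence to a periodic orbit, and we impose no bound on the input.
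\end{itemize}

\appendix
\section*{Appendix. Proof of Proposition \ref{pro:neg}}

We construct a solution that stays near a suitable closed geodesic while
$\theta$ crosses an arc, and then changes to another one. Switching between
periodic orbits is the mechanism of \cite{BT,GT}. In those works the parameter is
a given function of time. Here it reacts to the solution, so the switching has to
be decided step by step.

We use the following standard facts on Anosov geodesic flows \cite{FH,KH}.
Every neighbourhood of a nonempty compact invariant set contains a closed orbit.
Closed orbits are hyperbolic, and depend smoothly on parameters together with
their local weak stable manifolds. The weak stable manifold of a closed orbit is
dense and, by the local product structure, meets every local strong unstable disc
transversally. The unstable bundle $E^u$, of dimension $d-1$, is continuous on
$\cals$, and the hyperbolicity constants are uniform in $\theta$.

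\medskip\noindent{\bf The perturbed flow.}
Put $\omega=w/|p|$ and use the time $\tau$ given by $d\tau=|p|\,dt$. On
$\cals\times\rea$, the constrained dynamics are
$$
\frac{ds}{d\tau}=X+\omega Y+\omega^2Z+e^{-2r}Z_U,\qquad
\frac{dr}{d\tau}=\omega f+\omega^2b+e^{-2r}b_U ,
$$
where $Z_U$ and $b_U$ are smooth on $\cals$ and come from the potential. Extend
$X$ to $\cals\times\rea$ by $Xr=0$. Multiply all the other terms by
$\chi(r-r_0)$, and call the resulting flow $\tilde X^t$. It describes the true
dynamics on $\{r\ge r_0+1\}$. By sublinearity, $\tilde X^t\to X^t$ in $C^1$ as
$r_0\to\infty$, uniformly on $\cals\times\rea$ and for bounded $t$.

Since $R=0$, the true dynamics satisfy $\dot E=w(|p|^2f+O(1))+w^2|p|b$. Hence
$L=\frac12\log(2E)=r+O(e^{-2r})$ obeys
\begin{equation}\label{dL}
\frac{dL}{d\theta}=f(s)+o(1)\qquad\text{as }r\to\infty,
\end{equation}
uniformly in $s$, no matter how small $w$ is.

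\medskip\noindent{\bf Closed geodesics.}
Fix $\theta_0$ and $\varepsilon>0$. There is a nonempty compact invariant subset
of $\cals_{\theta_0}$ on which $f\ge\Lambda_0(\theta_0)$. Hence there is a closed
orbit on which $f>\Lambda_0(\theta_0)-\varepsilon$. This orbit and this
inequality persist for $\theta$ near $\theta_0$, where also
$\Lambda_0(\theta)<\Lambda_0(\theta_0)+\varepsilon$. Taking $\varepsilon$ small,
we obtain a partition of $\bbs$ into finitely many arcs $\Theta_i$, and numbers
$\lambda_i$, such that
\begin{equation}\label{sum}
\sum_i\lambda_i|\Theta_i|>\tfrac34\cali_0 .
\end{equation}
For each $i$ we also obtain a cylinder $\Gamma_i\subset\cals$, formed by a smooth
family of closed orbits over an open arc containing $\overline\Theta_i$, with
$f>\lambda_i$ on $\overline\Gamma_i$. Let $\calw_i$ be the union of the weak
stable manifolds of these orbits. It is an immersed submanifold of $\cals$,
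transversal and complementary to $E^u$. Compactness in $\calw_i$ refers to its
own topology. Distances to $\Gamma_i$ refer to the component $s$.

\medskip\noindent{\bf Cones.}
Give $\cals\times\rea$ a product metric. Let $\calk_\kappa$ be the cone of
tangent vectors whose component orthogonal to $E^u$ is at most $\kappa$ times
their component in $E^u$. The map $DX^t$ expands $E^u$ exponentially. On the
quotient by $E^u$ it is block triangular. The diagonal blocks, which correspond
to the weak stable bundle and to $(\theta,r)$, are bounded for $t\ge0$. So its
norm on the quotient is $O(1+t)$.

We can therefore fix $T$ such that, for all small $\kappa$, $DX^T$ maps
$\calk_\kappa$ into $\calk_{\kappa/2}$ and expands its vectors by at least $3$.
If $r_0$ is large, depending on $\kappa$, then $D\tilde X^T$ preserves
$\calk_\kappa$ and expands its vectors by at least $2$. There is then $C_0$,
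independent of $\kappa$ and $r_0$, with
\begin{equation}\label{back}
|D\tilde X^t\xi|\le C_0|D\tilde X^{jT}\xi|,\qquad
\xi\in\calk_\kappa,\quad0\le t\le jT,\quad j\in\mathbb N .
\end{equation}
Fix a small $\delta>0$ such that $f>\lambda_i$ within distance $(2C_0+2)\delta$
of $\Gamma_i$, for every $i$. Let $V_i^0$ be a compact neighbourhood in $\calw_i$
of the part of $\Gamma_i$ over $\overline\Theta_i$. Take it so small that the
forward $X$-orbits of its points stay within $\delta$ of $\Gamma_i$.

\medskip\noindent{\bf A crossing property.}
A \emph{$\kappa$-leaf} is a complete immersed $C^1$ submanifold $\cald$ of
dimension $d-1$ that is tangent to $\calk_\kappa$. Write $B_\cald(\xi,\delta)$
for its closed intrinsic balls. We claim that there are $\delta_1\in(0,\delta)$
and compact sets $V_i$, with $V_i^0\subset V_i\subset\calw_i$, such that the
following holds for all small $\kappa$. If $\cald$ is a $\kappa$-leaf,
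$\xi\in\cald$ and $\theta(\xi)\in\Theta_i$, then
\begin{itemize}
\item[(A)] $B_\cald(\xi,\delta)$ meets $V_i\times\rea$;
\item[(B)] it meets $V_i^0\times\rea$ if $\xi$ is within $2\delta_1$ of
$\Gamma_i$.
\end{itemize}
Suppose not. Take a sequence of counterexamples with $\kappa\to0$,
$\delta_1\to0$ and $V_i$ exhausting $\calw_i$. After translating in $r$ and
passing to a subsequence, $i$ is fixed and the centres converge to a point
$\xi_\infty$. Since $\delta$ is small, the balls are graphs of bounded slope in a
chart. By the Arzel\`a--Ascoli theorem and the continuity of $E^u$, a subsequence
converges in $C^1$ to a disc tangent to $E^u$. This disc is contracted
exponentially in backward time, so it is the strong unstable disc through
$\xi_\infty$.

It meets $\calw_i\times\rea$ transversally within distance $\delta/2$ of its
centre. If it is (B) that fails along the sequence, then $\xi_\infty$ itself is
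such an intersection, and it is interior to $V_i^0\times\rea$. Transversal
intersections persist under $C^1$ perturbations. This contradiction proves the
claim.

Choose a positive multiple $T_1$ of $T$ such that $X^{T_1}(V_i)$ is within
$\delta_1$ of $\Gamma_i$ for all $i$. The remaining parameters are chosen in this
order: first $\kappa$ small, then $r_0$ large. In particular, we require
$\tilde X^t$ to be within $\delta_1$ of $X^t$ for $0\le t\le T_1$.

\medskip\noindent{\bf Construction of the solution.}
Let $\cald_0$ be a strong unstable leaf of $X$, placed at a height $r=r_1$ much
larger than $r_0$. Each $\cald_n:=\tilde X^{nT_1}(\cald_0)$ is a $\kappa$-leaf.
Pick $\xi_0\in\cald_0$. Given $\xi_n\in\cald_n$, let $i_n$ be the index with
$\theta(\xi_n)\in\Theta_{i_n}$. Choose $\xi_n'\in B_{\cald_n}(\xi_n,\delta)$ by
(B) if it applies, and by (A) otherwise. Put
$\xi_{n+1}:=\tilde X^{T_1}(\xi_n')$. This point is within $2\delta_1$ of
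$\Gamma_{i_n}$.

Let $B_n:=B_{\cald_n}(\xi_n,2\delta)$. Expansion by a factor of $2$ gives
$$
\tilde X^{-T_1}(B_{n+1})\subset B_{\cald_n}(\xi_n',\delta)\subset B_n .
$$
The compact sets $\tilde X^{-nT_1}(B_n)$ are therefore nested. So there is an
orbit $\xi(\tau)$ of $\tilde X^t$ with $\xi(nT_1)\in B_n$ for all $n$. By
\eqref{back}, $\xi(nT_1+t)$ is within $2C_0\delta$ of $\tilde X^t(\xi_n')$ for
$0\le t\le T_1$.

Suppose that $n\ge1$ and $i_n=i_{n-1}$. Then (B) was used at step $n$.
Throughout that step, $\xi(\tau)$ stays within $(2C_0+2)\delta$ of $\Gamma_{i_n}$,
and so $f(\xi(\tau))>\lambda_{i_n}$.

\medskip\noindent{\bf Growth of the energy.}
The function $\theta(\tau):=\theta(\xi(\tau))$ is nondecreasing. Since $d\theta$
vanishes on $E^u$, the coordinate $\theta$ varies by $O(\kappa)$ on each $B_n$.
During step $n\geq1$, both $\theta(\xi_n)$ and $\theta(\xi_{n-1})$ are therefore
within
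$$
\varepsilon_1:=C\kappa+2T_1\sup_{r\ge r_0}\omega
$$
of $\theta(\tau)$. Hence, for $\tau\ge T_1$, we have $f(\xi(\tau))>\lambda_i$
whenever $\theta(\tau)$ lies in $\Theta_i$ at a distance greater than
$\varepsilon_1$ from its endpoints. On $[0,T_1]$, $\theta$ advances by at most
$\varepsilon_1$. Over each complete lap, it follows that
$$
\int f\,d\theta\ge\sum_i\lambda_i|\Theta_i|-C\varepsilon_1 .
$$
The number $\varepsilon_1$ is as small as we wish. By \eqref{dL} and
\eqref{sum}, as long as $r\ge r_0+1$, the function $L$ gains at least
$\cali_0/2$ on each complete lap, and it changes by at most a fixed constant
within a lap. If $r_1$ is large, the orbit thus never descends to $r=r_0+1$. So
it is a solution of the true constrained dynamics.

Finally, $\theta(\tau)\to\infty$. Otherwise \eqref{dL} would confine the orbit to
a compact set, on which $d\theta/d\tau=\omega$ has a positive lower bound. Hence
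there are infinitely many laps, and $E=\frac12e^{2L}$ is multiplied by at least
$e^{\cali_0}$ on each of them.\qed

\end{document}
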